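# A short proof of an existence theorem for strongly pseudomonotone quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** L. V. Nguyen (Ric. Mat. 72:803–813, 2023) proved that a quasi-variational inequality in $\mathbb{R}^n$ is solvable under the following assumptions. The constraint mapping sends a closed convex set $C$ into itself, its closed convex values on $C$ share a point, the projections onto them vary continuously, and the operator is Lipschitz continuous and strongly pseudomonotone on $C$. We give a short proof, which needs only continuity in place of Lipschitz continuity. Taking a root of a quadratic equation as the step size makes the usual projection map a self-map of a compact convex set, and the Brouwer fixed point theorem then gives a solution directly.

**Keywords** Quasi-variational inequalities · Strong pseudomonotonicity · Projection map · Brouwer fixed point theorem

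**Mathematics Subject Classification** 47J20 · 49J40 · 47H10

## 1 Introduction and preliminaries

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be a mapping and let $K:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ have closed convex values. The associated quasi-variational inequality asks for a point $x^*\in K(x^*)$ with

$$\langle F(x^*),w-x^*\rangle\ge 0\quad\text{for all } w\in K(x^*). \tag{1.1}$$

Problems of this kind originate in the work of Bensoussan and Lions on impulse control [2]. We write $P_\Omega$ for the Euclidean projection onto a nonempty closed convex set $\Omega$, $\overline B(v,R)$ for the closed ball with center $v$ and radius $R$, and $\operatorname{dom}K=\{x:K(x)\ne\emptyset\}$.

For every $\lambda>0$, the solutions of (1.1) are the fixed points of the projection map

$$x\mapsto P_{K(x)}[x-\lambda F(x)]. \tag{1.2}$$

If $F$ and $K$ are continuous and $K$ sends a nonempty compact convex subset of $\operatorname{dom}K$ into itself, the Brouwer theorem applies to (1.2) at once. See Chan and Pang [3], and [7, Chapter I] for constant $K$. When the sets $K(x)$ are unbounded, as in discretized models of Coulomb friction, no such subset exists. This case has been studied for a nonempty closed convex set $C\subset\operatorname{dom}K$ satisfying

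- (C1) $K(x)\subset C$ for every $x\in C$;
- (C2) some point $v$ belongs to $K(x)$ for every $x\in C$;
- (C3) for every $y\in\mathbb{R}^n$, the map $x\mapsto P_{K(x)}[y]$ is continuous on an open set containing $C$.

The first result, which we take from its quotation in [10, Theorem 1.2], is due to Kočvara and Outrata.

**Theorem 1.1** [8] *Under (C1)–(C3), problem (1.1) is solvable whenever $F$ is continuously differentiable and strongly monotone on $\mathbb{R}^n$.*

The mapping $F$ is *strongly pseudomonotone on $C$* with modulus $\gamma>0$ if, for all $x,y\in C$,

$$\langle F(x),y-x\rangle\ge0\quad\Longrightarrow\quad\langle F(y),y-x\rangle\ge\gamma\|y-x\|^2. \tag{1.3}$$

Every strongly monotone mapping has this property. The main theorem of Nguyen [10] reads as follows.

**Theorem 1.2** [10, Theorem 2.2] *Under (C1)–(C3), problem (1.1) is solvable whenever $F$ is Lipschitz continuous and strongly pseudomonotone on $C$.*

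We know of three routes to results of this type. Each passes through an auxiliary problem.

The proof in [10] freezes the constraint set and applies the Brouwer theorem to the solution map of the resulting parametric variational inequality. It needs the existence and uniqueness theorem of [6], a stability estimate to make the solution map continuous, and a further solvability criterion to make it bounded.

The second route replaces $K(x)$ by its intersection with a large ball [1, 3, 4]. One has to establish continuity properties of the truncated mapping, solve the truncated problem, and show that its solution also solves (1.1).

The third route is the most direct earlier one known to us. Facchinei and Pang [5, Corollary 2.8.4] use the topological degree to prove solvability when the sets $K(x)$ share a point $v$ and $\langle F(x),x-v\rangle$ satisfies a sign condition on the boundary of a bounded neighborhood of $v$. Theorem 1.2, even for merely continuous $F$, can be deduced by applying their criterion to $F\circ P_C$ and $K\circ P_C$. Here one has to introduce a homotopy and exclude boundary zeros along it. The degree can be traded for a radial retraction, as in Schaefer's theorem [11], but one must then rule out the fixed points that the retraction might create.

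Our purpose is to show that no auxiliary problem is needed. With a suitable positive step size, the map (1.2) itself sends $C\cap\overline B(v,R)$ into itself for large $R$, and every fixed point is a solution. The proof is thus the one for the compact case, preceded by the solution of a quadratic equation. It yields Theorem 2.1 below, which contains Theorems 1.1 and 1.2. In view of [5], the contribution is the proof and not the weaker continuity assumption.

Two ingredients are borrowed. The use of (1.3) at the common point $v$ appears in the proof of [10, Proposition 2.1]. Following a ray until it meets a sphere is the device in the classical proof of the Brouwer theorem [9, §2]. We have not seen it used to choose the step size in (1.2).

We end this section with the only two tools required. The first is a textbook fact [7, Chapter I], whose proof we include for completeness.

**Lemma 1.1** *Let $\Omega\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $z,z'\in\mathbb{R}^n$.*

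(a) *A point $u\in\Omega$ equals $P_\Omega[z]$ if and only if $\langle u-z,w-u\rangle\ge0$ for all $w\in\Omega$.*

(b) $\|P_\Omega[z]-P_\Omega[z']\|\le\|z-z'\|$.

*Proof* For $w\in\Omega$ and $0<t\le1$,

$$\|u+t(w-u)-z\|^2-\|u-z\|^2=2t\langle u-z,w-u\rangle+t^2\|w-u\|^2 .$$

Dividing by $t$ and letting $t\to0$ gives necessity in (a), and taking $t=1$ gives sufficiency. For $u=P_\Omega[z]$ and $u'=P_\Omega[z']$, adding the two inequalities given by (a) yields $\|u-u'\|^2\le\langle z-z',u-u'\rangle$, which implies (b). □

**Theorem 1.3** (Brouwer; see [7, Chapter I]) *Every continuous map of a nonempty compact convex subset of $\mathbb{R}^n$ into itself has a fixed point.*

## 2 Main results

We first choose the step size and then apply Theorem 1.3.

### 2.1 Choice of the step size

**Proposition 2.1** *Let $F$ be continuous and strongly pseudomonotone with modulus $\gamma$ on a set $C\subset\mathbb{R}^n$. Let $v\in C$, $R>\|F(v)\|/\gamma$ and $D=C\cap\overline B(v,R)$. Then there is a continuous function $\lambda:D\to(0,\infty)$ such that*

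$$\|x-\lambda(x)F(x)-v\|\le R\quad\text{for all } x\in D. \tag{2.1}$$

*Proof* For $x\in D$, let $\lambda(x)$ be the larger root of the quadratic equation

$$\|x-\lambda F(x)-v\|^2+\lambda^2=R^2. \tag{2.2}$$

Explicitly, (2.2) reads $a\lambda^2-2b\lambda-c=0$ with

$$a=1+\|F(x)\|^2\ge1,\qquad b=\langle F(x),x-v\rangle,\qquad c=R^2-\|x-v\|^2\ge0 .$$

Hence $\lambda(x)=\big(b+\sqrt{b^2+ac}\,\big)/a$ is real and continuous in $x$, and (2.1) is immediate from (2.2).

The root is positive unless $c=0$ and $b\le0$. In that case $\|x-v\|=R$ and $\langle F(x),v-x\rangle\ge0$, so (1.3) gives

$$\gamma R^2\le\langle F(v),v-x\rangle\le\|F(v)\|\,R,$$

contrary to the choice of $R$. □

**Remark 2.1** Geometrically, we start at $(x,0)\in\mathbb{R}^{n+1}$ and move in the direction $(-F(x),1)$ until we leave the ball with center $(v,0)$ and radius $R$. The extra coordinate keeps the direction nonzero, so the zeros of $F$ need no separate treatment.

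### 2.2 Existence result

**Theorem 2.1** *Let $F:\mathbb{R}^n\to\mathbb{R}^n$, let $K:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ have closed convex values, and let $C\subset\operatorname{dom}K$ be nonempty, closed and convex. Assume that*

(i) *$K(x)\subset C$ for every $x\in C$;*

(ii) *$F$ is continuous and strongly pseudomonotone on $C$;*

(iii) *some point $v$ belongs to $K(x)$ for every $x\in C$;*

(iv) *for every $y\in\mathbb{R}^n$, the map $C\ni x\mapsto P_{K(x)}[y]$ is continuous.*

*Then (1.1) has a solution in $C$.*

*Proof* By (i) and (iii), $v\in C$. Take $R$, $D$ and $\lambda$ as in Proposition 2.1. The set $D$ is compact and convex, and it contains $v$. For $x\in D$, put

$$z(x)=x-\lambda(x)F(x),\qquad T(x)=P_{K(x)}[z(x)].$$

We have $T(x)\in K(x)\subset C$. Since $P_{K(x)}[v]=v$, Lemma 1.1(b) and (2.1) give

$$\|T(x)-v\|\le\|z(x)-v\|\le R.$$

So $T$ maps $D$ into $D$. It is continuous because, as $x\to x_0$ in $D$,

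$$\|T(x)-T(x_0)\|\le\|z(x)-z(x_0)\|+\big\|P_{K(x)}[z(x_0)]-P_{K(x_0)}[z(x_0)]\big\|\to0$$

by Lemma 1.1(b), the continuity of $z$, and (iv).

By Theorem 1.3, $T$ has a fixed point $x^*\in D$. Then $x^*\in K(x^*)$, and Lemma 1.1(a) gives

$$\lambda(x^*)\langle F(x^*),w-x^*\rangle\ge0\quad\text{for all } w\in K(x^*).$$

Since $\lambda(x^*)>0$, this is (1.1). □

**Remark 2.2** A constant step size also works. The function $\lambda$ has a positive minimum $\lambda_0$ on the compact set $D$. By convexity of the ball, (2.1) remains true when $\lambda(x)$ is replaced by any constant in $(0,\lambda_0]$. Thus (1.2) maps $D$ into itself for every sufficiently small $\lambda>0$.

**Remark 2.3** Strong pseudomonotonicity was used only to obtain $\langle F(x),x-v\rangle>0$ for those $x\in C$ with $\|x-v\|=R$. If this inequality is assumed instead, for some $R>0$, the rest of the proof is unchanged. This is a sign condition of the kind considered in [5].

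The first example is covered by Theorem 2.1 but not by Theorems 1.1 and 1.2. Its data are of the types considered in [10, Examples 2.2 and 2.3].

**Example 2.1** In $\mathbb{R}^2$, let $q=(-1,2)$, $C=(-\infty,0]\times\mathbb{R}$, and

$$K(x)=(-\infty,0]\times[-|x_1|,|x_1|],\qquad F(x)=\big(1+\sqrt{|x_2|}\,\big)(x-q).$$

Conditions (i) and (iii) hold with $v=0$, and (iv) follows from

$$P_{K(x)}[y]=\big(\min\{y_1,0\},\ \max\{-|x_1|,\min\{y_2,|x_1|\}\}\big).$$

If $\langle F(x),y-x\rangle\ge0$, then $\langle x-q,y-x\rangle\ge0$, and hence $\langle y-q,y-x\rangle\ge\|y-x\|^2$. So (ii) holds with $\gamma=1$, and Theorem 2.1 applies. Indeed, $(-1,1)$ is a solution.

Any nonempty set satisfying (C1) contains $(-\infty,0]\times\{0\}$, and therefore all of $C$. The first component of $F(0,t)$ is $1+\sqrt{|t|}$, which is neither Lipschitz continuous nor differentiable at $t=0$. Hence no choice of the set makes Theorem 1.1 or Theorem 1.2 applicable.

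The second example shows that Theorem 1.2 implies the Brouwer theorem for balls, so the one non-elementary tool in our proof is no stronger than the statement requires.

**Example 2.2** Let $B$ be the closed unit ball of $\mathbb{R}^m$ and let $g:B\to B$ be continuous. Put $C=\mathbb{R}^{m+1}$ and $q=(0,2)\in\mathbb{R}^m\times\mathbb{R}$. For $x=(p,t)\in\mathbb{R}^m\times\mathbb{R}$, define

$$e(x)=\big(g(P_B[p]),1\big),\qquad K(x)=\{s\,e(x):0\le s\le1\},\qquad F(x)=x-q.$$

The mapping $F$ is Lipschitz continuous and strongly monotone, every $K(x)$ contains $0$, and

$$P_{K(x)}[y]=P_{[0,1]}\!\left[\frac{\langle y,e(x)\rangle}{\|e(x)\|^2}\right]e(x)$$

is continuous in $x$. Theorem 1.2 therefore gives a solution $x=(p,t)$ of (1.1), and $x=P_{K(x)}[q]$ by Lemma 1.1(a). Since $\langle q,e(x)\rangle=2\ge\|e(x)\|^2$, this projection equals $e(x)$. Hence $p=g(P_B[p])\in B$, and so $p=g(p)$.

## References

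1. Aussel, D., Sultana, A.: Quasi-variational inequality problems with non-compact valued constraint maps. J. Math. Anal. Appl. **456**, 1482–1494 (2017)
2. Bensoussan, A., Lions, J.L.: Nouvelles méthodes en contrôle impulsionnel. Appl. Math. Optim. **1**, 289–312 (1975)
3. Chan, D., Pang, J.S.: The generalized quasi-variational inequality problem. Math. Oper. Res. **7**, 211–222 (1982)
4. Cotrina, J., Hantoute, A., Svensson, A.: Coerciveness condition for quasi-equilibrium problems. arXiv:1901.09116 (2019)
5. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems, vol. I. Springer, New York (2003)
6. Kim, D.S., Vuong, P.T., Khanh, P.D.: Qualitative properties of strongly pseudomonotone variational inequalities. Optim. Lett. **10**, 1669–1679 (2016)
7. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
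8. Kočvara, M., Outrata, J.: On a class of quasi-variational inequalities. Optim. Methods Softw. **5**, 275–295 (1995)
9. Milnor, J.: Topology from the Differentiable Viewpoint. University Press of Virginia, Charlottesville (1965)
10. Nguyen, L.V.: An existence result for strongly pseudomonotone quasi-variational inequalities. Ric. Mat. **72**, 803–813 (2023)
11. Schaefer, H.: Über die Methode der a priori-Schranken. Math. Ann. **129**, 415–416 (1955)
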